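# A Short Convergence Proof for the Condat–Vũ Algorithm with Adjoint Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative reconstruction methods are often run with a surrogate in place of the adjoint of the measurement operator. Chouzenoux, Contreras, Pesquet, and Savanier proved that the relaxed Condat–Vũ algorithm still converges weakly in this situation. Their theorem assumes that the surrogates approach a fixed operator summably, that the limiting forward operator is cocoercive, that the limiting inclusion has a solution, and that the step sizes and relaxations are admissible. We give a short, self-contained proof. It uses an energy on which the variation of the surrogate acts as a multiplicative error, so that one telescoping inequality controls both the iterates and their residuals. No preliminary boundedness argument, calculus of averaged operators, or convergence theorem for fixed point iterations is needed. The proof allows a cocoercivity constant above $1/4$ instead of $1/2$, with correspondingly smaller relaxations, and needs summability only after weighting by the relaxations. It also applies to the Loris–Verhoeven algorithm under analogous assumptions.

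**Key words.** Adjoint mismatch, primal-dual splitting, cocoercivity, Lyapunov function, weak convergence.

**AMS subject classifications.** 47H05, 65K10, 90C25

## 1. Introduction.

Penalized least-squares models are a standard tool in image reconstruction. When a nonsmooth penalty is composed with a linear operator, the primal-dual methods of Condat and Vũ (CV) [11, 22] and of Loris and Verhoeven (LV) [17] solve them without inner iterations. Both methods apply the adjoint of the measurement operator at every step. In tomography, a cheaper backprojector is commonly used instead [24]. The forward step then need not be a gradient step, and convergence has to be examined anew.

Such an *adjoint mismatch* has been analyzed for the proximal gradient method [7], the Chambolle–Pock method [16], the primal-dual Douglas–Rachford method [18], and nonmonotone inclusions [20]. Our subject is the main theorem of Chouzenoux, Contreras, Pesquet, and Savanier [6, Theorem 3.7], which covers the CV algorithm with a surrogate that changes at each iteration. Two features make it delicate. First, the error caused by the changing surrogate grows with the iterate, so it is not known in advance to be summable. Second, the relaxation parameters may approach either end of their admissible interval, so the usual descent estimate gives a vanishing residual only along a subsequence.

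The existing arguments handle these difficulties in stages. In [6], the limiting iteration map is first shown to be averaged. The Krasnosel'skiĭ–Mann theorem is then applied to an auxiliary orbit, and a Gronwall-type lemma bounds the gap between the two orbits. This makes the errors summable, and the inexact Krasnosel'skiĭ–Mann theorem (see [9]) concludes. Related perturbation theorems appear in [4, 15, 23, 25].

The shortest route we know in the later literature goes through a lemma of Chouzenoux, Pesquet, and Roldán [8, Lemma 3.7], which avoids the auxiliary orbit. It solves one recursion to bound the iterates, deduces that the errors are summable, and solves a second recursion to sum the descent terms. To obtain [6, Theorem 3.7] from it, one still needs averagedness [10] and a third recursion for the residual, or the inexact Krasnosel'skiĭ–Mann theorem, which contains that recursion.

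We replace these stages by a single estimate for the energy
$$
\big(1+\|z-p\|^2+t\|Rz\|^2\big)^{1/2},\qquad t\in\{0,1\},
$$
where $p$ is a solution and $R$ is the residual of the limiting iteration. Because of the constant $1$, the error at each step is bounded by a summable coefficient times the energy itself, and no a priori bound is required. Because of the last term, the residual needs no perturbation analysis of its own. The energy converges for every $p$ and $t$. Varying $t$ shows that the residual tends to zero, and varying $p$ shows that the weak cluster point is unique. The only outside results used are the textbook facts listed in subsection 2.1. The classical ideas involved are credited in Remark 3.7.

Section 2 fixes the setting. Section 3 proves the theorem and derives explicit step size conditions. Section 4 transfers the proof to the LV algorithm.

## 2. Preliminaries.

### 2.1. Notation and background.

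Throughout, $\mathcal H$, $\mathcal G$, and $\mathcal L$ are real Hilbert spaces, and $\mathcal B(\mathcal H,\mathcal G)$ is the space of bounded linear operators from $\mathcal H$ to $\mathcal G$. A set-valued operator $\mathcal A$ is monotone if $\langle v-v',z-z'\rangle\ge0$ whenever $v\in\mathcal Az$ and $v'\in\mathcal Az'$. A map $C$ is $\eta$-cocoercive, with $\eta>0$, if
$$
\langle Cz-Cw,z-w\rangle\ge\eta\|Cz-Cw\|^2\quad\text{for all }z,w.
$$
By the Cauchy–Schwarz inequality, such a map is $1/\eta$-Lipschitz.

Let $\Gamma_0(\mathcal H)$ be the set of proper lower semicontinuous convex functions on $\mathcal H$. We use the following facts, for which see [3]. If $\varphi\in\Gamma_0(\mathcal H)$, then $\partial\varphi$ is monotone, the conjugate $\varphi^*$ belongs to $\Gamma_0(\mathcal H)$, and $\partial\varphi^*=(\partial\varphi)^{-1}$. For $\gamma>0$, the proximity operator is defined everywhere and satisfies
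$$
x'=\operatorname{prox}_{\gamma\varphi}(x)\quad\Longleftrightarrow\quad\gamma^{-1}(x-x')\in\partial\varphi(x').\tag{2.1}
$$
Finally, a bounded sequence in a Hilbert space has a weakly convergent subsequence. It therefore converges weakly if all such subsequences have the same limit.

### 2.2. Problem statement.

Fix $H\in\mathcal B(\mathcal H,\mathcal G)$, $D\in\mathcal B(\mathcal H,\mathcal L)$, $y\in\mathcal G$, $f\in\Gamma_0(\mathcal H)$, and $g\in\Gamma_0(\mathcal L)$. The underlying problem is to
$$
\underset{x\in\mathcal H}{\text{minimize}}\quad\tfrac12\|Hx-y\|^2+f(x)+g(Dx).\tag{2.2}
$$
Put $\mathcal Z=\mathcal H\times\mathcal L$. Substituting a surrogate $\overline K\in\mathcal B(\mathcal G,\mathcal H)$ for $H^*$ in the optimality conditions gives the solution set
$$
\overline{\mathcal F}=\big\{(x,u)\in\mathcal Z\ \big|\ 0\in\partial f(x)+\overline K(Hx-y)+D^*u,\ \ u\in\partial g(Dx)\big\}.\tag{2.3}
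$$
We also need the operator
$$
\mathcal A\colon(x,u)\mapsto\big(\partial f(x)+D^*u\big)\times\big(\partial g^*(u)-Dx\big).\tag{2.4}
$$
It is monotone, since the subdifferentials are monotone and the terms containing $D$ cancel.

## 3. The mismatched Condat–Vũ algorithm.

### 3.1. CV algorithm.

Choose $z_0=(x_0,u_0)\in\mathcal Z$, surrogates $K_n\in\mathcal B(\mathcal G,\mathcal H)$, relaxations $\Theta_n\ge0$, and step sizes $\tau,\sigma>0$ with $\tau\sigma\|D\|^2<1$. The sequence $z_n=(x_n,u_n)$ is generated as follows.

**Mismatched CV iterations:**
$$
\text{for }n=0,1,\dots\quad\left\lfloor
\begin{aligned}
x_{n+\frac12}&=\operatorname{prox}_{\tau f}\big(x_n-\tau(K_n(Hx_n-y)+D^*u_n)\big)\\
u_{n+\frac12}&=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(2x_{n+\frac12}-x_n)\big)\\
z_{n+1}&=z_n+\Theta_n\big((x_{n+\frac12},u_{n+\frac12})-z_n\big).
\end{aligned}\right.\tag{3.1}
$$

As in [6, 11, 22], we work in the metric of the self-adjoint operator
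$$
P\colon(x,u)\mapsto(\tau^{-1}x-D^*u,\ \sigma^{-1}u-Dx).\tag{3.2}
$$
The bound $2|\langle Dx,u\rangle|\le\sqrt{\tau\sigma}\,\|D\|\,(\tau^{-1}\|x\|^2+\sigma^{-1}\|u\|^2)$ shows that $P$ is strongly positive, hence boundedly invertible. Thus $\langle z,w\rangle_P=\langle Pz,w\rangle$ defines a Hilbert space $\mathcal Z_P$ whose norm is equivalent to that of $\mathcal Z$. In particular, the two spaces have the same weakly convergent sequences.

### 3.2. Convergence of the mismatched CV algorithm.

**Assumption 3.1.** *There are numbers $\omega_n\ge0$ such that $\|K_n-\overline K\|\le\omega_n$ for every $n$ and $\sum_n\Theta_n\omega_n<+\infty$.*

**Notation 3.2.** *For $z=(x,u)\in\mathcal Z$ and $K\in\mathcal B(\mathcal G,\mathcal H)$, set:*

(i) $L=\overline KH$ *and* $\widetilde Lz=(Lx,0)$;

(ii) $B_Kz=P^{-1}\big(K(Hx-y),0\big)$;

(iii) $R_Kz=z-(x',u')$ *and* $R=R_{\overline K}$, *where*
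$$
x'=\operatorname{prox}_{\tau f}\big(x-\tau(K(Hx-y)+D^*u)\big),\qquad u'=\operatorname{prox}_{\sigma g^*}\big(u+\sigma D(2x'-x)\big).
$$

The algorithm now reads $z_{n+1}=z_n-\Theta_nR_{K_n}z_n$. We first express the residual through $\mathcal A$.

**Proposition 3.3.** *For all $z,r\in\mathcal Z$ and $K\in\mathcal B(\mathcal G,\mathcal H)$,*
$$
r=R_Kz\quad\Longleftrightarrow\quad P(r-B_Kz)\in\mathcal A(z-r).\tag{3.3}
$$
*In particular, $Rz=0$ if and only if $z\in\overline{\mathcal F}$.*

*Proof.* With $z=(x,u)$ and $z-r=(x',u')$, the inclusion reads
$$
\tau^{-1}(x-x')-K(Hx-y)-D^*u\in\partial f(x'),\qquad\sigma^{-1}(u-u')+D(2x'-x)\in\partial g^*(u').
$$
By (2.1), these are the formulas of Notation 3.2(iii). For $r=0$ and $K=\overline K$, they are the conditions in (2.3). ∎

One use of monotonicity gives the two estimates we need.

**Lemma 3.4.** *Suppose that $P^{-1}\widetilde L$ is $\widetilde\eta$-cocoercive in $\mathcal Z_P$, and let $\delta=2-1/(2\widetilde\eta)$. For all $z,w\in\mathcal Z$ and $K\in\mathcal B(\mathcal G,\mathcal H)$,*
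$$
2\langle Rz-Rw,z-w\rangle_P\ge\delta\|Rz-Rw\|_P^2,\tag{3.4}
$$
$$
\|R_Kz-Rz\|_P\le\|B_Kz-B_{\overline K}z\|_P.\tag{3.5}
$$

*Proof.* Put $d=z-w$, $r=R_Kz-Rw$, and $b=B_Kz-B_{\overline K}w$. By (3.3) and the monotonicity of $\mathcal A$,
$$
\langle r-b,d-r\rangle_P\ge0.
$$
For $w=z$ this says $\|r\|_P^2\le\langle b,r\rangle_P$, which gives (3.5). For $K=\overline K$ we have $b=P^{-1}\widetilde Ld$, so $\langle b,d\rangle_P\ge\widetilde\eta\|b\|_P^2$ and
$$
\langle r,d\rangle_P\ge\|r\|_P^2-\langle b,r\rangle_P+\widetilde\eta\|b\|_P^2=\frac\delta2\|r\|_P^2+\widetilde\eta\,\Big\|b-\frac r{2\widetilde\eta}\Big\|_P^2.
$$
This gives (3.4). ∎

**Theorem 3.5.** *Let $\tau,\sigma>0$ satisfy $\tau\sigma\|D\|^2<1$, and suppose that $P^{-1}\widetilde L$ is $\widetilde\eta$-cocoercive in $\mathcal Z_P$ for some $\widetilde\eta>1/4$. Put $\delta=2-1/(2\widetilde\eta)$, and suppose that*
$$
\Theta_n\in[0,\delta]\ \text{ for every }n,\qquad\sum_n\Theta_n(\delta-\Theta_n)=+\infty.\tag{3.6}
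$$
*If Assumption 3.1 holds and $\overline{\mathcal F}\ne\varnothing$, then the sequence $(z_n)$ generated by (3.1) converges weakly to a point of $\overline{\mathcal F}$.*

*Proof.* Fix $p\in\overline{\mathcal F}$ and $t\in\{0,1\}$, and define
$$
V(z)=V_{p,t}(z)=\big(1+\|z-p\|_P^2+t\|Rz\|_P^2\big)^{1/2}.
$$
Since $\delta>0$, (3.4) shows that $R$ is Lipschitz. So is $V$, because $V(z)$ is the norm of $(1,z-p,tRz)$ in $\mathbb R\times\mathcal Z_P\times\mathcal Z_P$. Put $a_n=\Theta_n(\delta-\Theta_n)$ and $w_n=z_n-\Theta_nRz_n$.

*A step made with $\overline K$ decreases $V$.* Since $Rp=0$, expanding the square and applying (3.4) to $(z_n,p)$ gives
$$
\|w_n-p\|_P^2\le\|z_n-p\|_P^2-a_n\|Rz_n\|_P^2.
$$
Applied to $(z_n,w_n)$, with $r=Rz_n-Rw_n$, (3.4) gives $2\Theta_n\langle r,Rz_n\rangle_P\ge\delta\|r\|_P^2\ge\Theta_n\|r\|_P^2$. If $\Theta_n>0$, it follows that $\|Rw_n\|_P^2=\|Rz_n-r\|_P^2\le\|Rz_n\|_P^2$. If $\Theta_n=0$, then $w_n=z_n$. In both cases,
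$$
V(w_n)^2\le V(z_n)^2-a_n\|Rz_n\|_P^2.\tag{3.7}
$$

*Using $K_n$ instead causes a relative error.* By (3.5),
$$
\|z_{n+1}-w_n\|_P\le\Theta_n\|B_{K_n}z_n-B_{\overline K}z_n\|_P\le\|P^{-1}\|^{1/2}\,\Theta_n\omega_n\,\|Hx_n-y\|.
$$
The map $z=(x,u)\mapsto Hx-y$ is continuous and affine, and $V(z)\ge\max\{1,\|z-p\|_P\}$. Hence $\|Hx-y\|$ is at most a constant times $V(z)$ on all of $\mathcal Z$. As $V$ is Lipschitz, there is a constant $c\ge0$, independent of $n$, such that
$$
V(z_{n+1})\le V(w_n)+\varepsilon_nV(z_n),\qquad\varepsilon_n=c\,\Theta_n\omega_n.
$$
Square this and use (3.7), bounding the cross term by means of $V(w_n)\le V(z_n)$:
$$
V(z_{n+1})^2+a_n\|Rz_n\|_P^2\le(1+\varepsilon_n)^2V(z_n)^2.
$$
The products $\pi_n=\prod_{k\ge n}(1+\varepsilon_k)^2$ are finite and decrease to $1$. Multiplying by $\pi_{n+1}\ge1$ yields
$$
\pi_{n+1}V(z_{n+1})^2+a_n\|Rz_n\|_P^2\le\pi_nV(z_n)^2.\tag{3.8}
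$$
Thus $V_{p,t}(z_n)$ converges for every $p\in\overline{\mathcal F}$ and $t\in\{0,1\}$, the sequence $(z_n)$ is bounded, and $\sum_na_n\|Rz_n\|_P^2<+\infty$.

*Varying $t$.* The sequence $\|Rz_n\|_P^2=V_{p,1}(z_n)^2-V_{p,0}(z_n)^2$ converges, and its limit is $0$ because $\sum_na_n=+\infty$. Suppose that $z_{n_k}\rightharpoonup q$. In (3.4) for the pair $(z_{n_k},q)$, the left side tends to $0$ and the right side to $\delta\|Rq\|_P^2$. Hence $q\in\overline{\mathcal F}$.

*Varying $p$.* If $q$ and $q'$ are weak limits of two subsequences, both lie in $\overline{\mathcal F}$. Therefore
$$
V_{q',0}(z_n)^2-V_{q,0}(z_n)^2=2\langle z_n,q-q'\rangle_P+\|q'\|_P^2-\|q\|_P^2
$$
converges. Comparing its limits along the two subsequences gives $\|q-q'\|_P^2=0$. So $(z_n)$ converges weakly to a point of $\overline{\mathcal F}$. ∎

**Remark 3.6.**

(i) Theorem 3.5 contains [6, Theorem 3.7]. That result assumes $\widetilde\eta>1/2$, $L\ne0$, and $\sum_n\omega_n<+\infty$, with the other hypotheses and the conclusion unchanged. Its summability condition implies Assumption 3.1, since $\Theta_n<2$.

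(ii) The condition on $(\omega_n)$ cannot be weakened in general. Adapting [4, Remark 2.5], take $\mathcal H=\mathcal G=\mathbb R^2$, $f=0$, $g=0$, $D=0$, $y=(0,1)$, $\tau=1/\widetilde\eta$, $H=\overline K=\operatorname{diag}(1,0)$, and $K_n=\operatorname{diag}(1,\omega_n)$. The cocoercivity hypothesis holds and $0\in\overline{\mathcal F}$. At step $n$, the second coordinate of $x_n$ increases by $\tau\Theta_n\omega_n$, so it diverges whenever $\sum_n\Theta_n\omega_n=+\infty$.

**Remark 3.7.** Several ingredients above are classical. The inclusion (3.3) is the usual reformulation of the algorithm [11, 22]. Inequality (3.4) restates the averagedness of the forward-backward map [10]. Its extension to $\widetilde\eta>1/4$ and the resulting larger steps are known [2, 13], and a direct treatment is given in [1]. The two estimates behind (3.7) belong to the standard proof of Groetsch's theorem [14], [3, Theorem 5.15]. Weighting the errors by the relaxations follows [9], and normalization by products is the device of Robbins and Siegmund [21]. The final arguments on weak limits are those of Browder [5] and Opial [19]. Potentials containing a squared residual are familiar from rate analyses such as [12]. Our contribution is the use of $V_{p,t}$ to reduce the whole perturbation analysis to (3.8).

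The explicit step size rule of [6, Corollary 3.8] also has a short derivation. We use the operator $M$ of [6, (3.9)].

**Assumption 3.8.** *The operator $L$ is nonzero, $S=L+L^*$ is positive semidefinite with closed range, and $\operatorname{Ker}S=\operatorname{Ker}L$. In this case, with $S^\#$ the pseudo-inverse of $S$, we put*
$$
M=\big(\mathrm{Id}+(L-L^*)S^\#\big)S^{1/2}.
$$

**Corollary 3.9.** *Suppose that Assumptions 3.1 and 3.8 hold and that $\overline{\mathcal F}\ne\varnothing$. Let $\tau,\sigma>0$ satisfy $\mu:=\tau^{-1}-\sigma\|D\|^2>\|M\|^2/8$, and let (3.6) hold with $\delta=2-\|M\|^2/(4\mu)$. Then the iterates of (3.1) converge weakly to a point of $\overline{\mathcal F}$.*

*Proof.* The operator $S^\#S$ is the orthogonal projector onto $(\operatorname{Ker}S)^\perp$, and $L-L^*=2L-S$ vanishes on $\operatorname{Ker}S$. Hence $MS^{1/2}=S+L-L^*=2L$. In particular, $M\ne0$.

For $z=(x,u)$, completing the square in $u$ gives $\|z\|_P^2\ge\mu\|x\|^2$. Applied to $b=(b_1,b_2)=P^{-1}\widetilde Lz$, this bound yields $\|b\|_P^2=\langle Lx,b_1\rangle\le\mu^{-1/2}\|Lx\|\,\|b\|_P$. Therefore
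$$
\mu\|b\|_P^2\le\|Lx\|^2\le\tfrac14\|M\|^2\langle Sx,x\rangle=\tfrac12\|M\|^2\langle b,z\rangle_P.
$$
Theorem 3.5 now applies with $\widetilde\eta=2\mu/\|M\|^2>1/4$. ∎

## 4. The mismatched Loris–Verhoeven algorithm.

Now take $f=\frac\kappa2\|\cdot\|^2$ with $\kappa\ge0$. The corresponding scheme is the following.

**Mismatched LV iterations:**
$$
\text{for }n=0,1,\dots\quad\left\lfloor
\begin{aligned}
v_n&=K_n(Hx_n-y)+\kappa x_n\\
u_{n+\frac12}&=\operatorname{prox}_{\sigma g^*}\big(u_n+\sigma D(x_n-\tau(v_n+D^*u_n))\big)\\
x_{n+\frac12}&=x_n-\tau(v_n+D^*u_{n+\frac12})\\
z_{n+1}&=z_n+\Theta_n\big((x_{n+\frac12},u_{n+\frac12})-z_n\big).
\end{aligned}\right.\tag{4.1}
$$

The next statement extends [6, Proposition 4.2], where $\tau<4/\|M\|^2$ is required.

**Proposition 4.1.** *Suppose that Assumption 3.1 holds, that $L=\overline KH+\kappa\,\mathrm{Id}$ satisfies Assumption 3.8, and that $\overline{\mathcal F}\ne\varnothing$. Let $\tau,\sigma>0$ satisfy $\tau\sigma\|D\|^2<1$ and $\tau<8/\|M\|^2$, and let (3.6) hold with $\delta=2-\tau\|M\|^2/4$. Then the iterates of (4.1) converge weakly to a point of $\overline{\mathcal F}$.*

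*Proof.* Delete $\partial f$ from (2.4), which leaves $\mathcal A$ monotone. For $z=(x,u)$ and $v=K(Hx-y)+\kappa x$, redefine
$$
Pz=\big(\tau^{-1}x,\ \sigma^{-1}u-\tau DD^*u\big),\qquad B_Kz=P^{-1}(v,0),\qquad\widetilde Lz=(Lx,0).
$$
This $P$ is self-adjoint and strongly positive. Let $R_Kz$ be $z$ minus the half-step of (4.1) computed from $z$ with the surrogate $K$. For $z-r=(x',u')$, the inclusion in (3.3) reads
$$
x'=x-\tau(v+D^*u'),\qquad\sigma^{-1}(u-u')-\tau DD^*(u-u')+Dx'\in\partial g^*(u').
$$
Substituting the first relation in the second and using (2.1) gives exactly that half-step. So (3.3) holds, and taking $r=0$ shows that the zero set of $R$ is again $\overline{\mathcal F}$. We also still have
$$
B_{\overline K}z-B_{\overline K}w=P^{-1}\widetilde L(z-w),\qquad B_Kz-B_{\overline K}z=P^{-1}\big((K-\overline K)(Hx-y),0\big).
$$
These are the only properties of the scheme used in the proofs of Lemma 3.4 and Theorem 3.5, so both remain valid. Finally, $\|z\|_P^2\ge\tau^{-1}\|x\|^2$, and the proof of Corollary 3.9 applies with $\mu=1/\tau$. ∎

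## 5. Conclusion.

Under the hypotheses of Theorem 3.5, weak convergence of the mismatched CV algorithm follows from one monotonicity inequality and one telescoping estimate. The simplification comes from measuring the error relative to an energy that contains both the distance to a solution and the residual. Boundedness of the iterates is then an outcome of the convergence estimate and no longer has to be established beforehand. As in [6], the limit solves the mismatched system (2.3), and its primal component need not minimize (2.2).
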